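# Fritz John Points from $\mathcal O(\epsilon^{-3/2})$ Convex Subproblems: A Second-Order Descent Algorithm without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covariance second-order descent algorithm (CSODA) is proposed for nonconvex optimization with nonlinear equality and inequality constraints. It carries a primal–dual covariance matrix along with the iterate and solves at most one semidefinite program per iteration. We assume a feasible starting point and, near the feasible set, Lipschitz Hessians, bounded constraint data and an objective bounded below. No rank condition or other constraint qualification is imposed. In $\mathcal O(\epsilon^{-3/2})$ iterations, CSODA finds an $\epsilon$-approximate Fritz John point whose KKT matrix satisfies the second-order inertia condition up to $\sqrt\epsilon$. If the constraints are quadratic, the same bound holds for unscaled KKT points. For general constraints, an unscaled first-order KKT point is found in $\mathcal O(\epsilon^{-2})$ iterations. The iteration bounds are independent of the number of variables and polynomial in the number of constraints. Among such bounds, their exponents are optimal for deterministic methods.

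## 1 Introduction

Cubic regularization finds an $\epsilon$-stationary point of an unconstrained problem in $\mathcal O(\epsilon^{-3/2})$ iterations of polynomial cost [17], and this rate is optimal [3]. The homogeneous second-order descent framework [10] attains it with eigenvalue subproblems. Pei, Wang, Fu and Li [18] carry that framework over to equality constraints. They assume a Jacobian of full row rank and a bounded regularization parameter, and they leave rank-deficient Jacobians and inequality constraints as open directions. This paper treats both.

When the Jacobian has uniformly full rank, second-order guarantees are available from Fletcher's augmented Lagrangian [7], and Dimou and O'Neill [6] obtain the optimal rate with second-order corrections. Without a constraint qualification, the known rates are slower:

- Cartis, Gould and Toint [4, 5] reach scaled KKT points, that is, approximate Fritz John points, in $\mathcal O(\epsilon_P^{-1/2}\epsilon_D^{-3/2})$ evaluations. For equal primal and dual tolerances this is $\mathcal O(\epsilon^{-2})$.
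- For inequality constraints, Hinder and Ye [12] need $\mathcal O(\epsilon^{-7/4})$ trust-region subproblems. Their iterates are strictly feasible and their Fritz John test is somewhat tighter than ours.
- He, Lu and Pong [11] need $\widetilde{\mathcal O}(\epsilon^{-11/2})$ matrix-free iterations from a nearly feasible point. Their test is unscaled and checks curvature on the whole null space.

The number of objective evaluations can be reduced by solving nonconvex constrained subproblems [15], but this moves the difficulty into the subproblem. Quadratically constrained models can be solved in polynomial time for a fixed number of constraints [2]. In general, even finding a stationary point of a cubic model over a box is CLS-hard [14]. The question is whether the optimal rate can be reached with tractable subproblems and no constraint qualification.

We show that it can. Assume a feasible starting point and the smoothness and boundedness conditions of Section 3. Then CSODA has the following guarantees.

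1. It finds an approximate second-order Fritz John point in $\mathcal O(\epsilon^{-3/2})$ iterations.
2. If the constraints are quadratic, convex or not, it finds an approximate second-order *unscaled* KKT point in $\mathcal O(\epsilon^{-3/2})$ iterations.
3. For general constraints, it finds an approximate first-order unscaled KKT point in $\mathcal O(\epsilon^{-2})$ iterations.

The second-order condition is the inertia test on the KKT matrix, which reduces to the usual reduced-Hessian test under full rank. The unscaled results matter because the Fritz John conditions say little when constraints are redundant. To our knowledge, the first two bounds were not known for any method whose iterations have polynomial cost. We measure complementarity by the product of multiplier and slack. The $\Omega(\epsilon^{-2})$ bound of [9] uses the exact normal cone and other oracles, so it does not apply.

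The obstacle is the curvature of the constraints. A step of length $\sqrt\epsilon$ gains $\epsilon^{3/2}$ in the objective but changes the constraints by $\epsilon$. A second-order correction removes this change by inverting the Jacobian, which is not possible here. CSODA instead records the change in a bounded matrix, and the bound on that matrix prevents such changes from accumulating.

Several ingredients are classical: semidefinite relaxation of homogenized quadratic models [19], the method of centers [13], squared slack variables, and the absolute value of a Hessian [8]. The new ingredients are the covariance carried between iterations, its spectral upper bound, and its extension to the multiplier space.

Section 2 constructs the algorithm and Section 3 analyzes it. Section 4 shows that the exponents are sharp, and Section 5 concludes.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle S,T\rangle=\operatorname{tr}(S^TT)$. The eigenvalues of a symmetric matrix $S$, with multiplicity, are $\lambda_1(S)\le\lambda_2(S)\le\cdots$. Its positive and negative parts are $S_\pm\succeq0$, so that $S=S_+-S_-$ and $|S|=S_++S_-$. We set $\operatorname{sgn}(0)=1$ and define $\operatorname{sgn}(S)$ through the eigenvalues. We often use $|\langle S,\Sigma\rangle|\le\|S\|\operatorname{tr}\Sigma$ for $\Sigma\succeq0$.

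## 2 Construction of the CSODA algorithm

Consider
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le0\ \ (i\in\mathcal I), \tag{1}
$$
where $f$ and $c$ are twice continuously differentiable. There are $m\ge1$ constraints, of which $p\ge0$ are inequalities. Let $A(x)$ be the Jacobian of $c$. The violation of a vector $\beta\in\mathbb R^m$ is
$$
v(\beta):=\|(\beta_{\mathcal E},\max\{\beta_{\mathcal I},0\})\|=\max\{y^T\beta:\ \|y\|\le1,\ y_{\mathcal I}\ge0\}.
$$

Introduce $w=(x,s)\in\mathbb R^{n+p}$, and regard $f$ as a function of $w$. Set $b_i(w)=c_i(x)$ for $i\in\mathcal E$ and $b_i(w)=c_i(x)+s_i^2/2$ for $i\in\mathcal I$. Let $B(w)$ be the Jacobian of $b$. The KKT matrix, of order $N:=n+p+m$, is
$$
K(w,y_0,y):=\begin{bmatrix}W&B(w)^T\\ B(w)&0\end{bmatrix},\qquad W:=\nabla^2(y_0f+y^Tb)(w).
$$

**Definition 2.1.** Let $\epsilon\in(0,1]$ and $\epsilon_H\in(0,\infty]$. Suppose that $y_0\ge0$, $y_{\mathcal I}\ge0$, and
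$$
\|b(w)\|\le\epsilon,\qquad \|y_0\nabla f(x)+A(x)^Ty\|\le\epsilon,\qquad y_is_i^2\le\epsilon\ \ (i\in\mathcal I), \tag{2}
$$
$$
\lambda_{m+1}\bigl(K(w,y_0,y)\bigr)\ge-\epsilon_H. \tag{3}
$$
Then $(w,y_0,y)$ is an *$(\epsilon,\epsilon_H)$-Fritz John point* if $y_0+\|y\|=1$, and an *$(\epsilon,\epsilon_H)$-KKT point* if $y_0=1$.

Taking $\epsilon_H=\infty$ leaves only the first-order conditions. Condition (3) is discussed in Subsection 3.4.

**Modes and parameters.** The algorithm uses the constants $L,L_c,\Delta$ of Assumptions (G1)–(G3) below. It has two modes, each with a penalty parameter $\mu$ and a multiplier set $\mathcal Y$:
$$
\begin{aligned}
\text{mode FJ:}\quad&\mu=0,&&\mathcal Y=\{(y_0,y):\ y_0\ge0,\ y_{\mathcal I}\ge0,\ y_0+\|y\|\le1\},\\
\text{mode KKT:}\quad&\mu=2\Delta/\epsilon,&&\mathcal Y=\{(1,y):\ y_{\mathcal I}\ge0,\ \|y\|\le\mu\}.
\end{aligned}
$$
Set $L_\mu=L+\mu L_c$, $\ell=2m+3$, $\theta=1/(100\sqrt{p+1})$, and
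$$
r=\min\left\{\frac\theta\ell,\ \left(\frac{\theta\epsilon}{400\,\ell(p+1)LL_\mu}\right)^{1/2},\ \frac{\theta^2\epsilon_H}{32\,\ell L_\mu}\right\}, \tag{4}
$$
$$
h=\frac{4\ell L_\mu r}{\theta^2},\qquad \tau=\theta r,\qquad \eta=h\tau,\qquad \delta=h\tau^2 .
$$
Here $r$ bounds the step length, $h$ is a regularization weight, and $\delta$ is the required model decrease. These choices give
$$
\delta=4\ell L_\mu r^3,\qquad 400\,\ell L_\mu r^2\le\eta\le\frac{\epsilon}{100(p+1)L},\qquad 100L_\mu\tau\le h\le\frac{\epsilon_H}8. \tag{5}
$$

**The merit function.** The state of the algorithm is a pair $(w,\Sigma)$, where $\Sigma$ is a symmetric matrix of order $N$ in
$$
\mathcal S:=\{\Sigma:\ 0\preceq\Sigma\preceq r^2I,\ \operatorname{tr}\Sigma\le\ell r^2\}.
$$
Matrices of order $N$ are split into blocks in the same way as $K$. Define
$$
\tilde f=f(w)+\tfrac12\langle\nabla^2f(w),\Sigma_{11}\rangle,\qquad
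\tilde b_i=b_i(w)+\tfrac12\langle\nabla^2b_i(w),\Sigma_{11}\rangle.
$$
These are the means of the quadratic models of $f$ and $b_i$ under a centered displacement with covariance $\Sigma_{11}$. Nothing is sampled. The merit function is
$$
V=\tilde f+\mu\,v(\tilde b)+R,\qquad R:=\langle B(w),\Sigma_{21}\rangle+\tfrac h2\operatorname{tr}\Sigma-8\eta\|s\|_1 .
$$
The last term of $R$ will give the inequality multipliers the correct sign.

**The subproblem.** A step consists of a vector $u=(d,z)\in\mathbb R^{n+p}\times\mathbb R^m$ and a second-moment matrix $M\in\mathcal S$ with $uu^T\preceq M$. It leads to the state
$$
w^+=w+d,\qquad \Sigma^+=M-uu^T\in\mathcal S. \tag{6}
$$
Let $\pi=(0,\operatorname{sgn}s)\in\mathbb R^{n+p}$. With all functions evaluated at $w$, we model the new values by
$$
\begin{aligned}
\hat f&=f+\nabla f^Td+\tfrac12\langle\nabla^2f,M_{11}\rangle,\\
\hat b_i&=b_i+\nabla b_i^Td+\tfrac12\langle\nabla^2b_i,M_{11}\rangle,\\
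\hat R&=\langle B,M_{21}\rangle+\tfrac h2\operatorname{tr}M-8\eta\,\pi^T(w+d).
\end{aligned}
$$
These models are affine in $(u,M)$, and they equal $\tilde f,\tilde b_i,R$ at $(0,\Sigma)$. Put
$$
\phi(\alpha,\beta):=\max_{(y_0,y)\in\mathcal Y}\{y_0\alpha+y^T\beta-2\eta(1-y_0)\}
=\begin{cases}\max\{\alpha,\ v(\beta)-2\eta\}&\text{in mode FJ},\\ \alpha+\mu v(\beta)&\text{in mode KKT}.\end{cases}
$$
The subproblem is
$$
\min_{u,M}\ \Psi(u,M):=\phi(\hat f-V,\hat b)+\hat R+\frac{\|Bd\|^2}{h}
\quad\text{subject to}\quad
\begin{bmatrix}M&u\\u^T&1\end{bmatrix}\succeq0,\quad M\in\mathcal S. \tag{7}
$$
This is a convex problem that can be written as a semidefinite program.

For $(y_0,y)\in\mathcal Y$, $q\in\mathbb R^m$ and $\nu\ge0$, its Lagrangian and dual function are
$$
\Lambda(u,M)=y_0(\hat f-V)+y^T\hat b-2\eta(1-y_0)+\hat R+q^TBd-\tfrac h4\|q\|^2+\tfrac\nu2(\operatorname{tr}M-\ell r^2),
$$
$$
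D(y_0,y,q,\nu)=\min\{\Lambda(u,M):\ uu^T\preceq M\preceq r^2I\}.
$$
The last set is compact and convex. The function $\Lambda$ is affine in $(u,M)$ and concave in the multipliers. The minimax theorem therefore gives $\sup D=\min\Psi$. Collecting terms,
$$
\Lambda(u,M)=\Lambda(0,\Sigma)+a^Tu+\tfrac12\langle G,M-\Sigma\rangle, \tag{8}
$$
where
$$
a:=\begin{bmatrix}y_0\nabla f+B^T(y+q)-8\eta\pi\\0\end{bmatrix},\qquad G:=K(w,y_0,y)+(h+\nu)I.
$$

**Algorithm 1 (CSODA).** Start from $w=(x_0,0)$ and $\Sigma=0$, and repeat the following steps.

1. *Slack reset.* For each $i\in\mathcal I$ with $\tilde b_i<0$, increase $|s_i|$, keeping its sign, until $\tilde b_i=0$.
2. *Rank reduction.* Fix an orthonormal eigenbasis of $\Sigma$. The eigenvalue vectors in $[0,r^2]^N$ that preserve $\tilde f$, $\tilde b$, $\langle B,\Sigma_{21}\rangle$ and $\operatorname{tr}\Sigma$ form a nonempty polytope. Replace the eigenvalues of $\Sigma$ by a vertex of this polytope.
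3. *Hard case.* Suppose that at least $m+1$ eigenvalues of $\Sigma$ are at least $r^2/2$. In the span of their eigenvectors, choose $u=(d,z)$ with $Bd=0$, $\|u\|^2=r^2/2$ and $\nabla f^Td\le0$. Set $M=\Sigma$ and go to Step 6.
4. *Subproblem.* Compute a feasible $(u,M)$ for (7) and multipliers with $\Psi(u,M)-D(y_0,y,q,\nu)\le\delta$. If $\Psi(u,M)\le-\delta$, go to Step 6.
5. *Final correction.* Set
$$
(e,\zeta)=-\operatorname{sgn}(G)\,(|G|+hI)^{-1}a,\qquad \bar w=w+e,\qquad \bar y=y+q+\zeta .
$$
Let $t=y_0+\|\bar y\|$ in mode FJ and $t=1$ in mode KKT. Return $(\bar w,y_0/t,\bar y/t)$.
6. *Update.* Replace the state according to (6).

**Remark 2.1.** An iteration evaluates $f$, the $c_i$, and their gradients and Hessians at one point. Steps 2, 3 and 5 need only eigendecompositions and $\mathcal O(N)$ null-vector computations. The feasible set of (7) is bounded and has the interior point $(0,r^2I/(2N))$. A path-following method [16] therefore performs Step 4 in a number of arithmetic operations polynomial in $N$ and in the logarithms of $1/r$, $1/\delta$ and the magnitude of the data. This is the sense in which an iteration has polynomial cost.

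## 3 Global iteration complexity analysis

Let $\Omega=\{x:v(c(x))\le1\}$, and let $\Omega_1$ be the set of points within distance one of $\Omega$. We assume the following throughout, with $L\ge1$ and $0\le L_c\le L$.

- **(G1)** On $\Omega_1$, the Hessian $\nabla^2f$ is $L$-Lipschitz, and $\nabla^2(y^Tc)$ is $L_c$-Lipschitz for every unit vector $y$.
- **(G2)** On $\Omega_1$, we have $\|A\|\le L$, $\|\nabla^2(y^Tc)\|\le L$ for every unit vector $y$, and $c_i\ge-L$ for $i\in\mathcal I$.
- **(G3)** The point $x_0$ is feasible, $f\ge f_{\min}$ on $\Omega_1$, and $\Delta\ge f(x_0)-f_{\min}+1$.

**Remark 3.1.** All these constants exist if $\Omega$ is compact and the Hessians are locally Lipschitz. For quadratic constraints we take $L_c=0$. If only $v(c(x_0))\le\epsilon$ is known, one can subtract the violations at $x_0$ from $c$ and apply the results to the shifted problem. This replaces $\epsilon$ by $2\epsilon$ in the first inequality of (2).

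Two consequences will be used repeatedly. First, $\|\nabla^2(y^Tb)\|\le L\|y\|$, so $B$ is $L$-Lipschitz along segments whose $x$-part lies in $\Omega_1$. Second, $y_0f+y^Tb$ has an $L_\mu$-Lipschitz Hessian for every $(y_0,y)\in\mathcal Y$.

### 3.1 Preliminary results

The first lemma is the reason for the bound $M\preceq r^2I$. It shows that a step $u$ costs at most $u^T|G|u$ in the relaxation, however indefinite $G$ is. Negative curvature in one direction thus places no restriction on steps in another.

**Lemma 3.1.** *Let $G$ be symmetric and $\|u\|^2\le r^2/2$. There is a matrix $M$ with $uu^T\preceq M\preceq r^2I$ and*
$$
\langle G,M\rangle=-r^2\operatorname{tr}G_-+u^T|G|u .
$$

*Proof.* Let $P_-$ project onto the negative eigenspace of $G$. Put $P_+=I-P_-$ and $u_\pm=P_\pm u$, and take
$$
M=r^2P_-+uu^T-2u_-u_-^T.
$$
Since $2\|u_\pm\|^2\le r^2$, we have $M-uu^T=r^2P_--2u_-u_-^T\succeq0$ and
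$$
r^2I-M=(r^2P_+-2u_+u_+^T)+(u_+-u_-)(u_+-u_-)^T\succeq0 .
$$
Finally, $\langle G,P_-\rangle=-\operatorname{tr}G_-$ and $u^TGu-2u_-^TGu_-=u^T|G|u$. ∎

Next we bound the terms of the merit function.

**Lemma 3.2.** *Let $\Sigma\in\mathcal S$ and $\operatorname{dist}(x,\Omega)\le r$.*

1. *We have $\|\tilde b-b(w)\|\le\eta/2$ and $\tilde f\ge f_{\min}-1/2$.*
2. *If $\|s\|_\infty\le3L$, then $-\epsilon/4\le R\le\eta$.*
3. *If $v(\tilde b)\le\epsilon/2$, then $x\in\Omega$ and $\|s\|_\infty\le2L$.*

*Proof.* For a unit vector $y$, we have $y^T(\tilde b-b)\le L\ell r^2/2\le\eta/2$. The $x$-block of $\Sigma$ is a convex combination of matrices $\xi\xi^T$ with $\|\xi\|^2\le\ell r^2$. For each such $\xi$, the segment between $x\pm\xi$ lies in $\Omega_1$, and
$$
f(x)+\tfrac12\xi^T\nabla^2f(x)\xi\ \ge\ \tfrac12\bigl(f(x+\xi)+f(x-\xi)\bigr)-\tfrac L6\|\xi\|^3\ \ge\ f_{\min}-\tfrac12.
$$
Averaging proves part 1.

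For part 2, we have $\|B\|\le4L$, so
$$
|\langle B,\Sigma_{21}\rangle|\le\tfrac12\|B\|\operatorname{tr}\Sigma\le2L\ell r^2\le\eta/2.
$$
Since $\ell r\le\theta$, we also have $\frac h2\operatorname{tr}\Sigma\le\eta/2$. Hence $-(1+24pL)\eta\le R\le\eta$, and (5) gives the claim.

For part 3, we have $v(c(x))\le v(b(w))\le\epsilon/2+\eta/2\le1$. For $i\in\mathcal I$ it follows that $s_i^2/2=b_i-c_i\le1+L\le2L^2$. ∎

The model is accurate to third order, with a constant that does not depend on the conditioning of $B$.

**Lemma 3.3.** *Let $x\in\Omega$ and let $(u,M)$ be feasible for (7). The state (6) satisfies*
$$
\phi(\tilde f^+-V,\tilde b^+)+R^+\le\Psi(u,M)-\tfrac h4\|u\|^2+\tfrac\delta2 .
$$

*Proof.* Note that $\|u\|\le r$. Fix $(y_0,y)\in\mathcal Y$ and let $F=y_0f+y^Tb$. Since $M_{11}=\Sigma_{11}^++dd^T$,
$$
\begin{aligned}
y_0(\tilde f^+-\hat f)+y^T(\tilde b^+-\hat b)
={}&F(w+d)-F(w)-\nabla F(w)^Td-\tfrac12d^T\nabla^2F(w)d\\
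&+\tfrac12\langle\nabla^2F(w+d)-\nabla^2F(w),\Sigma^+_{11}\rangle .
\end{aligned}
$$
This is at most $L_\mu r^3/6+\ell L_\mu r^3/2\le\delta/4$. Maximizing over $\mathcal Y$ gives
$$
\phi(\tilde f^+-V,\tilde b^+)\le\phi(\hat f-V,\hat b)+\delta/4.
$$

Next, $\Sigma_{21}^+=M_{21}-zd^T$, $\|B(w^+)-B\|\le Lr$ and $\|s^+\|_1\ge\pi^T(w+d)$. Therefore
$$
R^+\le\hat R-z^TBd-\tfrac h2\|u\|^2+\tfrac12\ell Lr^3
\le\hat R+\frac{\|Bd\|^2}{h}-\tfrac h4\|u\|^2+\tfrac\delta4,
$$
where we used $-z^TBd\le\|Bd\|^2/h+h\|z\|^2/4$. Adding the two estimates proves the lemma. ∎

### 3.2 Feasibility

Call a state *admissible* if
$$
\Sigma\in\mathcal S,\qquad x\in\Omega,\qquad v(\tilde b)\le\epsilon/2,\qquad V\le f(x_0),
$$
and, in mode FJ, also
$$
v(\tilde b)+R\le2\eta. \tag{9}
$$
By Lemma 3.2, an admissible state has $\|s\|_\infty\le2L$, $R\le\eta$ and $V\ge f_{\min}-1$.

**Theorem 3.1.** *Under (G1)–(G3), every state generated by CSODA is admissible. Steps 1 and 2 do not increase $V$, and Step 6 decreases it by at least $\delta/2$.*

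*Proof.* The initial state has $v(\tilde b)=R=0$ and is admissible. We continue by induction.

Step 1 does not change $x$, $\Sigma$, $\tilde f$ or $v(\tilde b)$. Increasing $|s_i|$ by $\alpha$ changes one entry of $B$ by $\alpha$ in absolute value. It therefore changes $\langle B,\Sigma_{21}\rangle$ by at most $r^2\alpha\le8\eta\alpha$, so $R$ does not increase. Step 2 keeps $\Sigma$ in $\mathcal S$ and preserves $\tilde f$, $\tilde b$ and $R$. Both steps thus preserve admissibility.

We claim that every pair passed to Step 6 is feasible for (7) and satisfies
$$
\Psi(u,M)-\tfrac h4\|u\|^2\le-\delta. \tag{10}
$$
For Step 4 this is immediate. In Step 3 the vector $u$ exists, because $Bd=0$ imposes $m$ equations on a space of dimension at least $m+1$. Its length and location give $uu^T\preceq\Sigma$. For this pair,
$$
\hat f\le\tilde f,\qquad \hat b=\tilde b,\qquad \hat R\le R+8\eta\sqrt p\,r\le R+0.08\,hr^2 .
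$$
An admissible state has $\phi(\tilde f-V,\tilde b)+R=0$ in either mode, and $\phi$ is nondecreasing in its first argument. The left side of (10) is therefore at most $(0.08-0.125)hr^2\le-\theta^2hr^2=-\delta$.

By (10) and Lemma 3.3,
$$
\phi(\tilde f^+-V,\tilde b^+)+R^+\le-\delta/2 .
$$
In both modes this gives $V^+\le V-\delta/2$. In mode FJ it also gives (9) at the new state.

Parts 1 and 2 of Lemma 3.2 apply to the new state, since $\|d\|\le r$. In mode FJ, (9) yields $v(\tilde b^+)\le2\eta+\epsilon/4\le\epsilon/2$. In mode KKT,
$$
\mu v(\tilde b^+)=V^+-\tilde f^+-R^+\le f(x_0)-f_{\min}+1\le\Delta,
$$
so again $v(\tilde b^+)\le\epsilon/2$. Part 3 of Lemma 3.2 now gives $x^+\in\Omega$. ∎

### 3.3 Global iteration complexity

It remains to show that, when the relaxation cannot make progress, there is a nearby stationary point of the original problem.

**Lemma 3.4.** *If Step 5 is reached, then, with $K=K(w,y_0,y)$ and $\bar u=(e,\zeta)$,*
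$$
\|q\|\le3\tau,\qquad \|\bar u\|\le2\tau,\qquad \|a+K\bar u\|\le6\eta,\qquad \lambda_{m+1}(K)\ge-3h .
$$
*In mode FJ we also have $y_0+\|y\|\ge1-2\tau$.*

*Proof.* The vertex in Step 2 lies in a cube cut by $m+3$ linear equations. Hence at most $m+3$ eigenvalues of $\Sigma$ lie strictly between $0$ and $r^2$. Since the hard case did not occur, at most $m$ eigenvalues are at least $r^2/2$. Thus
$$
\operatorname{tr}\Sigma\le mr^2+(m+3)r^2/2\le(\ell-1)r^2. \tag{11}
$$

Direct substitution gives
$$
-\Lambda(0,\Sigma)=Z+\tfrac h4\|q\|^2+\tfrac\nu2(\ell r^2-\operatorname{tr}\Sigma),
$$
where
$$
Z:=(1-y_0)(2\eta-R)+y_0\mu v(\tilde b)-y^T\tilde b .
$$
Because $y^T\tilde b\le\|y\|v(\tilde b)$, we have $Z\ge0$ in mode KKT. In mode FJ, (9) and $R\le\eta$ give
$$
Z\ge(1-y_0-\|y\|)(2\eta-R)\ge(1-y_0-\|y\|)\,\eta\ge0. \tag{12}
$$

Step 5 is reached only if $D>-2\delta$. Insert the matrix of Lemma 3.1 into (8), and use (11). For every $u$ with $\|u\|^2\le r^2/2$, we obtain
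$$
Z+\tfrac h4\|q\|^2+\tfrac\nu2r^2+\Gamma-a^Tu-\tfrac12u^T|G|u\le2\delta, \tag{13}
$$
where
$$
\Gamma:=\tfrac12\bigl(\langle G,\Sigma\rangle+r^2\operatorname{tr}G_-\bigr)
=\tfrac12\langle G_+,\Sigma\rangle+\tfrac12\langle G_-,r^2I-\Sigma\rangle\ge0 .
$$
Taking $u=0$ shows that each of the first four terms of (13) is at most $2\delta=2h\tau^2$. Hence $\|q\|\le3\tau$ and $\nu\le4\theta^2h\le h$. In mode FJ, (12) gives $y_0+\|y\|\ge1-2\tau$.

Next let $\gamma^2=a^T(|G|+hI)^{-1}a$, and suppose that $\gamma^2>4\delta$. Choose $\alpha\in(0,1)$ with $\alpha^2\gamma^2=4\delta$, and put $u=-\alpha(|G|+hI)^{-1}a$. Then $\|u\|^2\le4\delta/h=4\tau^2\le r^2/2$, while
$$
-a^Tu-\tfrac12u^T|G|u\ge\alpha\gamma^2-2\delta>2\delta .
$$
This contradicts (13). Hence $\gamma^2\le4\delta$, and $\|\bar u\|^2\le\gamma^2/h\le4\tau^2$. The definition of $\bar u$ gives $a+G\bar u=-h\operatorname{sgn}(G)\bar u$. Therefore
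$$
\|a+K\bar u\|\le(2h+\nu)\|\bar u\|\le6\eta .
$$

Finally, suppose that $\lambda_{m+1}(G)=-\beta<0$. The span of the first $m+1$ eigenvectors of $G$ contains a unit vector $\xi$ orthogonal to all eigenvectors of $\Sigma$ whose eigenvalue is at least $r^2/2$. Then $G_-\succeq\beta\xi\xi^T$ and $\xi^T\Sigma\xi\le r^2/2$. It follows that $2\delta\ge\Gamma\ge\beta r^2/4$, so $\beta\le8\theta^2h\le h$. In every case $\lambda_{m+1}(G)\ge-h$, and thus $\lambda_{m+1}(K)\ge-3h$. ∎

The correction changes both the point and the multiplier by only $\mathcal O(\tau)$, so their product is negligible. This is the purpose of extending $\Sigma$ to the multiplier space.

**Lemma 3.5.** *Step 5 returns an $(\epsilon,\epsilon_H)$-Fritz John point in mode FJ and an $(\epsilon,\epsilon_H)$-KKT point in mode KKT.*

*Proof.* By Lemma 3.4, $\|e\|\le2\tau$ and $\|q+\zeta\|\le5\tau$.

*Feasibility.* After Steps 1 and 2 we have $\tilde b_{\mathcal I}\ge0$, so $\|\tilde b\|=v(\tilde b)\le\epsilon/2$. The second block of $a+K\bar u$ is $Be$. Hence
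$$
\|b(\bar w)\|\le\|\tilde b\|+\tfrac\eta2+\|Be\|+\tfrac L2\|e\|^2\le\tfrac\epsilon2+7\eta\le\epsilon .
$$

*Stationarity.* The first block of $a+K\bar u$ is
$$
\nabla(y_0f+y^Tb)(w)+We+B^T(q+\zeta)-8\eta\pi.
$$
Taylor's theorem and (5) therefore give
$$
\|y_0\nabla f(\bar w)+B(\bar w)^T\bar y-8\eta\pi\|
\le6\eta+\tfrac{L_\mu}2\|e\|^2+L\|e\|\,\|q+\zeta\|\le7\eta. \tag{14}
$$
In the $x$-coordinates this reads $\|y_0\nabla f(\bar x)+A(\bar x)^T\bar y\|\le7\eta\le\epsilon/2$.

*Signs and complementarity.* In the coordinate $s_i$, (14) gives
$$
\eta\le\bar y_i\cdot\operatorname{sgn}(s_i)\,\bar s_i\le15\eta .
$$
We know that $\bar y_i\ge-5\tau$ and $\operatorname{sgn}(s_i)\bar s_i\ge-2\tau$. If both factors were negative, their product would be at most $10\tau^2<\eta$. So $\bar y_i>0$. Moreover, $\bar y_i\bar s_i^2\le15\eta\cdot3L\le\epsilon/2$.

*Curvature.* We have
$$
\|K(\bar w,y_0,\bar y)-K\|\le L_\mu\|e\|+L\|q+\zeta\|+L\|e\|\le9L_\mu\tau\le h.
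$$
Thus $\lambda_{m+1}(K(\bar w,y_0,\bar y))\ge-4h\ge-\epsilon_H/2$. This completes the proof in mode KKT.

*Normalization.* In mode FJ, $1-7\tau\le t\le1+5\tau$, so $t\in[1/2,2]$. Division by $t$ at most doubles the gradient and complementarity residuals. It transforms the KKT matrix by congruence with $\operatorname{diag}(t^{-1/2}I,t^{1/2}I)$, whose squared norm is at most $2$. The Courant–Fischer theorem then gives (3). ∎

We can now state the main result.

**Theorem 3.2.** *Assume (G1)–(G3), and let $\epsilon\in(0,1]$ and $\epsilon_H\in(0,\infty]$. CSODA returns an $(\epsilon,\epsilon_H)$-Fritz John point in mode FJ and an $(\epsilon,\epsilon_H)$-KKT point in mode KKT. For an absolute constant $C$, the number of iterations is at most*
$$
C\Delta\left(\frac{m^{1/2}(p+1)^{9/4}L^{3/2}L_\mu^{1/2}}{\epsilon^{3/2}}
+\frac{m^2(p+1)^3L_\mu^2}{\epsilon_H^{3}}+m^2(p+1)^{3/2}\right).
$$
*In particular, for fixed $m,p,L,\Delta$ and uniformly in $n$, it finds*

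1. *an $(\epsilon,\sqrt\epsilon)$-Fritz John point in $\mathcal O(\epsilon^{-3/2})$ iterations;*
2. *an $(\epsilon,\sqrt\epsilon)$-KKT point in $\mathcal O(\epsilon^{-3/2})$ iterations, if the constraints are quadratic;*
3. *an $(\epsilon,\epsilon_H)$-KKT point in $\mathcal O(\epsilon^{-2}(1+\epsilon_H^{-3}))$ iterations in general.*

*Proof.* By Theorem 3.1, $V$ stays in $[f_{\min}-1,f(x_0)]$ and decreases by at least $\delta/2$ in every iteration that does not terminate. There are therefore at most
$$
1+\frac{2\Delta}{\delta}=1+\frac{\Delta}{2\ell L_\mu r^3}
$$
iterations. Substituting the three terms of (4) gives the stated bound, and Lemma 3.5 describes the output. In cases 1 and 2 we have $L_\mu=L$. In case 3 we have $L_\mu=L+2\Delta L_c/\epsilon$. ∎

Under the Mangasarian–Fromovitz constraint qualification (MFCQ), the faster rate also gives KKT points for general constraints.

**Corollary 3.1.** *Assume (G1)–(G3). Suppose that $\Omega$ is compact and that MFCQ holds at every feasible point. For all sufficiently small $\epsilon$, mode FJ yields an $(\mathcal O(\epsilon),\mathcal O(\sqrt\epsilon))$-KKT point in $\mathcal O(\epsilon^{-3/2})$ iterations, with constants depending on the problem.*

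*Proof.* Suppose that the returned $y_0$ tends to zero along some sequence $\epsilon\to0$. A limit point then gives a feasible $x$ and a unit vector $y$ with $A(x)^Ty=0$, $y_{\mathcal I}\ge0$ and $y_ic_i(x)=0$ for all $i$. This contradicts MFCQ. Hence $y_0$ is bounded away from zero. Divide the multipliers by $y_0$ and argue as in the last part of the proof of Lemma 3.5. ∎

### 3.4 A discussion on the second-order condition

Let $p=0$, and let the columns of $Q$ be an orthonormal basis of the null space of $A=A(x)$. The number of negative eigenvalues of $K$ equals that of $Q^TWQ$ plus $\operatorname{rank}A$. So $\lambda_{m+1}(K)\ge0$ says that the reduced Hessian has at most $m-\operatorname{rank}A$ negative eigenvalues. This is the index condition of Arutyunov [1], which holds for some Fritz John multiplier at every local minimizer.

The allowance for rank deficiency cannot be removed. Consider minimizing $-\|x\|^2$ subject to $x_1^2-x_2^2=0$ and $x_1x_2=0$. The only feasible point is the origin. There $A=0$, and $W$ has a negative eigenvalue for every nonzero multiplier with $y_0\ge0$.

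The approximate condition has the corresponding quantitative meaning.

**Lemma 3.6.** *Let $p=0$, $\|W\|\le M_H$, and suppose that $A$ has $j$ singular values that are at least $\sigma>0$. If (3) holds with $\epsilon_H\le\min\{M_H,\sigma^2/(4M_H)\}$, then $Q^TWQ$ has at most $m-j$ eigenvalues below $-(1+2M_H^2/\sigma^2)\epsilon_H$.*

*Proof.* The matrix $K+\epsilon_HI$ has at most $m$ negative eigenvalues. So does its Schur complement
$$
S=W+\epsilon_HI-A^TA/\epsilon_H.
$$
Let $T\subset\ker A$ be the span of the eigendirections below the stated threshold. Let $U$ be the span of the $j$ leading right singular vectors of $A$. For $\xi\in T$ and $\xi'\in U$,
$$
(\xi+\xi')^TS(\xi+\xi')\le-\frac{2M_H^2\epsilon_H}{\sigma^2}\|\xi\|^2+2M_H\|\xi\|\|\xi'\|-\frac{\sigma^2}{2\epsilon_H}\|\xi'\|^2\le0 .
$$
The first inequality is strict if $\xi\ne0$, and the second is strict if $\xi=0\ne\xi'$. So $S$ is negative definite on $T\oplus U$, which gives $\dim T+j\le m$. ∎

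**Corollary 3.2.** *Assume (G1)–(G3) and $p=0$. Suppose that the point returned in mode FJ has $\|\nabla f\|\le L$, $\|\nabla^2f\|\le L$ and $AA^T\succeq\sigma^2I$. If $\epsilon\le\sigma/2$ and $\epsilon_H\le\sigma^2/(4L)$, then $y_0>0$, and the Lagrangian Hessian $H=W/y_0$ satisfies*
$$
\|c\|\le\epsilon,\qquad \|Q^T\nabla f\|\le\frac{4L}{\sigma}\,\epsilon,\qquad Q^THQ\succeq-\frac{12L^3}{\sigma^3}\,\epsilon_HI .
$$

*Proof.* We have $\sigma(1-y_0)=\sigma\|y\|\le\|A^Ty\|\le\epsilon+Ly_0$ and $\sigma\le L$. Hence $y_0\ge\sigma/(4L)$. Now apply (2) and Lemma 3.6 with $M_H=L$ and $j=m$. ∎

With $\epsilon_H=\sqrt\epsilon$, these are the reduced-gradient and reduced-Hessian conditions sought in [18]. Full rank is needed only at the returned point.

## 4 Sharpness of the exponents

We use the lower bound of Carmon, Duchi, Hinder and Sidford [3, Theorem 1 and Lemma 3], in the following form. There is an absolute constant $C_0$ with this property. Let $L_2\ge1$ and $\gamma\in(0,1)$, and put $T=\lfloor L_2^{1/2}\gamma^{-3/2}/C_0\rfloor$. For every deterministic algorithm that receives all derivatives at its query points, there is a smooth function $g$, in some dimension, such that:

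- $g(0)=0$, $g\ge-1$, and $\nabla^2g$ is $L_2$-Lipschitz;
- $\|\nabla g\|\le C_0\gamma\sqrt T$ and $\|\nabla^2g\|\le C_0\sqrt{L_2\gamma}$ everywhere;
- $\|\nabla g\|>\gamma$ at the first $T$ query points.

We count the output of an algorithm as a query.

**Proposition 4.1.** *Consider problems satisfying (G1)–(G3) with $m=1$, $p=0$, sufficiently large absolute constants $L,\Delta$, and arbitrary $n$. As $\epsilon\to0$, every deterministic algorithm needs, in the worst case,*

1. *$\Omega(\epsilon^{-3/2})$ evaluations to find an $(\epsilon,\infty)$-Fritz John or KKT point, even if the constraint is linear;*
2. *$\Omega(\epsilon^{-2})$ evaluations to find an $(\epsilon,\infty)$-KKT point if $L_c=1$.*

*Proof.* Let $\epsilon<1/2$ and $\gamma=2\epsilon$. Use variables $(x,\alpha)$ with $\alpha\in\mathbb R$, and start at the origin. In both constructions, an evaluation of the problem can be simulated by one evaluation of $g$.

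For part 1, take $L_2=1$, $f(x,\alpha)=g(x)$ and $c(x,\alpha)=\alpha$. Condition (2) gives $|y|\le\epsilon$ and $y_0\|\nabla g(x)\|\le\epsilon$. Under either normalization $y_0\ge1/2$, so $\|\nabla g(x)\|\le\gamma$. Here $T=\Theta(\epsilon^{-3/2})$.

For part 2, take $L_2=1/\epsilon$. Then $T=\Theta(\epsilon^{-2})$, and $\nabla g$ and $\nabla^2g$ are bounded by absolute constants. Fix a smooth function $\chi$ that is constant for $\alpha\le-3$ and has $\chi(\alpha)=\alpha$ for $\alpha\ge-2$. Set
$$
f(x,\alpha)=\chi(\alpha),\qquad c(x,\alpha)=\epsilon\,(\alpha-g(x)).
$$
Assumptions (G1)–(G3) hold with absolute constants and $L_c=1$. At an $(\epsilon,\infty)$-KKT point, $|c|\le\epsilon$ implies $\alpha\ge-2$, so $\chi'(\alpha)=1$. Then $|1+\epsilon y|\le\epsilon$ and $|\epsilon y|\,\|\nabla g(x)\|\le\epsilon$. Again $\|\nabla g(x)\|\le\gamma$. ∎

The exponent $3/2$ in parts 1 and 2 of Theorem 3.2 is therefore optimal. So is the exponent $2$ in part 3 for first-order points. In particular, part 2 of the theorem cannot be extended to all constraints with Lipschitz Hessians.

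## 5 Conclusion

From a feasible start and under (G1)–(G3), degenerate equality and inequality constraints do not change the $\epsilon^{-3/2}$ complexity of second-order descent for Fritz John points. The same is true for unscaled KKT points when the constraints are quadratic. Every subproblem is convex, and the method needs neither an inverse of the Jacobian nor a null-space basis of it.

These are worst-case results in the arithmetic model, and we report no numerical experiments. CSODA uses the individual constraint Hessians and known problem constants, and its subproblem is considerably more expensive than an eigenvalue problem. We do not claim that the dependence on $m$ and $p$ is optimal. It remains open whether the same rate can be reached with a bounded number of factorizations per iteration.
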